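\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ab}{\mathbb A}
\newcommand{\Cb}{\mathbb C}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\BB}{\mathcal B}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\sym}{\nabla^s}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Control of Perfect Plasticity:\\
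Displacement Tracking without Auxiliary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dirichlet control of quasi-static perfect plasticity with an objective that tracks the strain rate and the velocity. Meyer and Walther approximated this problem by Yosida regularization. They used an auxiliary load control and a state constraint, and they assumed that some minimizer is smooth. We remove all three by letting the objective select the non-unique displacement through a vanishing feedback force. The resulting state equation is a uniquely solvable initial value problem whose only input is the Dirichlet datum. Under a power-law coupling of two parameters, its optimal solutions converge, along subsequences, to minimizers of the original problem. We also prove algebraic bounds for their infeasibility and a one-sided algebraic bound for the optimal value. The results hold for a homogeneous material with bounded deviatoric yield set, on Lipschitz domains with a Gr\"oger-regular boundary partition. The exponents are explicit if the Dirichlet and Neumann parts do not touch. A non-causal variant covers general convex, lower semicontinuous objectives.
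\end{abstract}

\section{Introduction}

Our subject is the approximation of the following control problem for \emph{quasi-static perfect plasticity}:
\begin{equation}\tag{P}\label{P}
\left\{\;
\begin{aligned}
\min\quad & J(u,u_D):=\Psi(u)+\frac\alpha2\|u_D\|^2_{H^1(0,T;H^2(\Omega;\R^n))}\\
\text{s.t.}\quad & -\dv\sigma=0,\quad \sigma=\Cb(\sym u-z),\quad \dot z\in\partial I_{\KK}(\sigma) &&\text{in }\Omega,\\
& u=u_D\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
& u(0)=u_0,\quad\sigma(0)=\sigma_0,\qquad u_D(0)=u_0\ \text{ on }\Gamma_D.
\end{aligned}\right.
\end{equation}
The states are the displacement $u$, the stress $\sigma$ and the plastic strain $z$. The control is the boundary displacement $u_D$, and $\KK$ is the set of admissible stresses. The main example of an objective is
\begin{equation}\label{track}
\Psi(u)=\int_0^T\psi(t,\dot u(t))\,dt,\qquad
\psi(t,w):=\|\sym w-\mu(t)\|_{\mathfrak M(\Omega)}^2+\|w-v(t)\|_{L^1(\Omega)}^2,
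\end{equation}
with integrable targets $\mu$ and $v$. The state system is understood in the weak sense of Suquet \cite{Suq}. Section~\ref{s:not} lists the assumptions.

A control determines the stress but not the displacement. Replacing $\partial I_\KK$ by its Yosida regularization $\partial I_\lambda$ restores uniqueness. As $\lambda\searrow0$, however, this picks out displacements without regard to the objective, see \cite[Example~3.10]{MW2}. Meyer and Walther \cite{MW2} therefore introduced a distributed load as a \emph{second control} and penalized it. Their main result \cite[Theorem~6.3]{MW2} gives convergence of minimizers for the objective \eqref{track} on $C^1$-domains. It assumes that some minimizer of \eqref{P} attains the Dirichlet data and satisfies $\sym\dot u\in L^2(L^2)\cap L^1(W^{1,p})$ with $p>n$. It also needs a constraint on the stress whose bound depends on this unknown minimizer, and it provides no rates.

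We replace the second control by a constitutive law. The body is attached by a weak spring to an internal variable $y$, and the objective serves as dissipation potential for $y$:
\begin{equation}\label{idea}
-\dv\sigma=\kappa\RR(y-u),\qquad \dot z=\partial I_\lambda(\sigma),\qquad
u-y\in\kappa^2\dot y+\kappa\,\partial\psi(t,\dot y).
\end{equation}
Here $\RR$ is a fixed smoothing operator. The regularized problem is to minimize $J(y,u_D)$ over $u_D$ alone. Our main result, Theorem~\ref{main}, holds under the standing assumptions whenever $\kappa\to0$ and $\kappa^3\ge\lambda^\gamma$. The exponent $\gamma>0$ depends only on the geometry and the yield set. The theorem says the following.
\begin{enumerate}
\item Regularized minimizers have accumulation points, and all of these minimize \eqref{P}. No auxiliary control, state constraint or regularity of a minimizer is involved.
\item The regularized optimal value exceeds that of \eqref{P} by at most $C\kappa$.
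\item The regularized optimal stress is within $C\kappa$ of the exact stress for the same control. The displacement is within $C\kappa$, in a negative norm, of an exact perfectly plastic displacement for that control and a body force of size $C\kappa$.
\end{enumerate}
If $\Gamma_D$ and $\overline{\Gamma_N}$ are disjoint, one may take $\kappa=\lambda^\theta$ with any $0<\theta<1/(9n+3)$. Theorem~\ref{convex} treats general convex objectives by a non-causal variant of \eqref{idea}.

Removing the second control requires a quantitative argument. The feedback has to dominate the viscosity for all bounded controls simultaneously, and a recovery sequence for one solution at a time does not tell us how to choose $\kappa$. The core of the paper is therefore Theorem~\ref{comp}: weak and regularized solutions satisfy the usual monotonicity inequality up to a \emph{uniform} error $C\lambda^\gamma$.

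We briefly describe the background. The state system is analyzed in \cite{Suq,DDM}. Stress tracking is treated in \cite{MW1}, and the thesis \cite{Wal} also considers objectives that enforce Sobolev regularity of the displacement. Reverse approximation by time discretization goes back to \cite{MR}. The idea of a vanishing load is due to \cite{MW2}. Perturbing an ill-posed lower-level problem by a small multiple of the upper-level objective is a known device in bilevel optimization \cite{Mol,BH}, related to viscosity selection \cite{Att}. The spring resembles nudging in data assimilation \cite{AOT}. The proof of Theorem~\ref{comp} adapts Kuznetsov's doubling of variables \cite{Kuz} and uses shifted mollifiers, as in \cite{Tem,EG}. The Dirichlet--Neumann interface is a known obstacle to approximation in plasticity \cite{KT,Mor}. We treat it by a weighted form of hole filling \cite{Wid}; see \cite{HK} for related local estimates in plasticity.

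Section~\ref{s:not} fixes the setting and Section~\ref{s:state} collects facts about the state equation. The comparison estimate is proved in Section~\ref{s:comp}. In Section~\ref{s:rev} we apply it to reverse approximation and to \eqref{idea}. Section~\ref{s:min} contains the results on minimizers. Two technical lemmas are deferred to the appendix.

\section{Notation and Standing Assumptions}\label{s:not}

The assumptions of this section are in force throughout. Those on the domain, the material and the initial data are implied by the ones in \cite{MW2}.

\paragraph{General notation}
We fix $T>0$ and write $L^2(Z)$, $H^1(Z)$, $C(Z)$ for spaces of functions on $[0,T]$ with values in $Z$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, the conjugate exponent is $q'$, and $(f,g)$ is the integral over $\Omega$ of the pointwise scalar product. Functions on $\Omega$ are extended by zero. Stresses are symmetric matrices, and $\tau^D:=\tau-\frac1n(\tr\tau)I$. Generic constants $c,C>0$ may depend on the data, on fixed exponents and on a bound $M$ for the controls. They never depend on $\lambda$, $\kappa$ or the particular solution.

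\paragraph{Domain}
The set $\Omega\subset\R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ is locally a Lipschitz graph. The part $\Gamma_D\subset\Gamma$ is closed with nonempty relative interior, and $\Gamma_N:=\Gamma\setminus\Gamma_D$. We assume that $\Omega\cup\Gamma_N$ is regular in the sense of Gr\"oger \cite{Gro}. That is, each point of $\Gamma$ is the center of a bi-Lipschitz chart onto the unit ball in which $\Omega$ becomes $\{x_n<0\}$ and $\Gamma_N$ becomes $\emptyset$, $\{x_n=0\}$ or $\{x_n=0,\,x_1>0\}$. We set
\[
S:=\Gamma_D\cap\overline{\Gamma_N},\qquad d:=\dist(\cdot,S),\qquad
\Omega_s:=\{x\in\Omega:\dist(x,\Gamma)<s\}.
\]
In the charts, $S$ is empty or equal to $\{x_1=x_n=0\}$. A finite covering therefore gives, for small $s>0$:
\begin{itemize}
\item[(G1)] $\int_{\Omega\cap B(x_0,s)}d^{-3/2}\,dx\le Cs^{n-3/2}$ for $x_0\in S$. This extends to all $s>0$.
\item[(G2)] For $x_0\in S$, the ball $B(x_0,s)$ contains a ball $B(x_1,cs)$ with $x_1\in\Gamma$ that misses $\Gamma_D$.
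\item[(G3)] Points within distance $s$ of both $\Gamma_D$ and $\Gamma_N$ satisfy $d\le Cs$. There are no such points if $S=\emptyset$.
\end{itemize}
By the graph property, there are finitely many $\vartheta_i\in C_c^\infty(\R^n;[0,1])$ with $\sum\vartheta_i=1$ near $\Gamma$, and vectors $\xi_i$, such that for small $h>0$
\begin{equation}\label{shift}
\begin{aligned}
\overline B(x+h\xi_i,h)&\subset\Omega&&\text{for }x\in\overline\Omega\cap\supp\vartheta_i,\\
\overline B(x-h\xi_i,h)\cap\overline\Omega&=\emptyset&&\text{for }x\in\Gamma\cap\supp\vartheta_i.
\end{aligned}
\end{equation}

\paragraph{Spaces}
Let $H^1_D$ be the closure in $H^1(\Omega;\R^n)$ of the smooth fields that vanish near $\Gamma_D$. The space $\BD$ of fields of bounded deformation has the norm $\|f\|_1+\|\sym f\|_{\mathfrak M(\Omega)}$, where $\mathfrak M(\Omega)$ denotes the finite measures on $\Omega$. It embeds continuously in $L^{n'}$ and compactly in $L^1$ \cite[Chap.~II]{Tem}. By the trace theorem \cite[Theorem~3.2]{Bab}, extension by zero is bounded from $\BD$ to $\BD(\R^n)$. Since no nonzero rigid motion vanishes on $\Gamma_D$, we have the Korn--Poincar\'e inequality
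\begin{equation}\label{korn}
\|\varphi\|_{n'}\le C_K\|\sym\varphi\|_1\qquad\forall\,\varphi\in H^1_D.
\end{equation}
The spaces of velocities, displacements and controls are
\begin{align*}
\VV&:=\Big\{w\in L^2(L^{n'}):\|w\|_\VV^2:=\int_0^T\|w\|_\BD^2\,dt<\infty\Big\},\\
\UU&:=\{u\in H^1(L^{n'}):\dot u\in\VV,\ u(0)=u_0\},\\
\DD&:=\{u_D\in H^1(H^2):u_D(0)-u_0\in H^1_D\},\qquad\|\cdot\|_\DD:=\|\cdot\|_{H^1(H^2)}.
\end{align*}
We write $u_i\weak u$ in $\UU$ if $u_i\weak u$ in $H^1(L^{n'})$ and $\|\dot u_i\|_\VV$ is bounded. This is the convergence used in \cite{MW2}. Bounded sequences in $\UU$ have weakly convergent subsequences. By the Arzel\`a--Ascoli theorem, weak convergence in $\UU$ implies convergence in $C(L^1)$, and weak convergence in $\DD$ implies convergence in $C(H^1)$.

Let $k$ be the smallest integer above $n/2$. Put $X:=H^k(\Omega;\R^n)\subset L^\infty$ and $Y:=X^*\supset L^1$. The Riesz map $\RR:Y\to X$ satisfies $(\RR f,g)=(f,g)_Y$ for $f\in Y$ and $g\in L^1$. Loads belong to the Hilbert space
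\[
\LL:=\{\ell\in H^1(X):\ell(0)=0\},\qquad\|\ell\|_\LL:=\|\dot\ell\|_{L^2(X)}.
\]

\paragraph{Coefficients and yield condition}
The elasticity tensor $\Cb$ is constant, symmetric and coercive, and $\Ab:=\Cb^{-1}$. The set $K$ of symmetric matrices is compact and convex and contains the closed ball of radius $\varrho>0$ about $0$. We put $\KK:=\{\tau\in L^2:\tau^D\in K\text{ a.e.}\}$ and denote the $L^2$-projection onto $\KK$ by $\pi$. Then $I_\lambda(\tau):=\frac1{2\lambda}\|\tau-\pi\tau\|_2^2$ has the derivative $\partial I_\lambda(\tau)=\lambda^{-1}(\tau-\pi\tau)$. This field is trace-free, because $\KK$ is invariant under addition of pressures.

\paragraph{Operators}
The equation $-\dv\tau=g$ means $(\tau,\sym\varphi)=(g,\varphi)$ for all $\varphi\in H^1_D$, so it includes the Neumann condition. Let
\[
\Sigma:=\{\tau\in L^2:\dv\tau\in L^n,\ \tau^D\in L^\infty\}.
\]
By \eqref{korn} and the Hahn--Banach theorem,
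\begin{equation}\label{HB}
\text{every }g\in L^n\text{ equals }-\dv\zeta\text{ for some }\zeta\text{ with }\|\zeta\|_\infty\le C_K\|g\|_n.
\end{equation}
We fix $c_0>0$ such that $\|\ell\|_\LL\le c_0$ implies $\|\ell(t)\|_\infty\le1$ and $C_K\|\ell(t)\|_n\le\varrho/2$ for all $t$. By \eqref{HB}, such loads are safe at every time, with margin $\varrho/2$.

We also use Bogovski\u\i's operator \cite[Section~III.3]{Gal}. On a bounded Lipschitz domain, this is a linear right inverse $\mathfrak B$ of the divergence that maps $L^q$-functions of mean zero boundedly to $W^{1,q}_0$, for all $1<q<\infty$ at once. If the domain is star-shaped with respect to a ball, the bound for $\nabla\mathfrak B$ depends only on $n$, $q$ and the ratio of the two diameters.

\paragraph{Initial data}
We assume $u_0\in H^2$ and $\sigma_0\in H^1\cap\KK$ with $\dv\sigma_0=0$.

\paragraph{Optimization problem}
Let $\alpha>0$, $\mu\in L^2(L^1)$ and $v\in L^2(L^1)$. Except in Theorem~\ref{convex}, $\Psi$ is given by \eqref{track}. We write $\Psi_t$ for the same integral over $(0,t)$, so that
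\begin{equation}\label{growth}
c\int_0^t\|\dot u\|_\BD^2-C\le\Psi_t(u)\le C\big(1+\|\dot u\|_\VV^2\big).
\end{equation}
The function $\psi(t,\cdot)$ is convex and lower semicontinuous in $L^1$. By the lemmas of Fatou and Mazur, $\Psi$ is sequentially weakly lower semicontinuous on $\UU$.

\section{State Equation}\label{s:state}

We treat the perfectly plastic and the regularized system together and allow for a load. Given a state and a control, we always abbreviate
\[
w:=\dot u-\dot u_D,\qquad e:=\Ab\dot\sigma-\sym\dot u_D.
\]

\begin{definition}[Notions of solutions]
Let $u_D\in\DD$, $\ell\in\LL$ and $\lambda\ge0$. A \emph{$\lambda$-solution} for $(u_D,\ell)$ is a pair $(u,\sigma)\in\UU\times H^1(L^2)$ with $\sigma(0)=\sigma_0$ and $-\dv\sigma=\ell$ that has the following property.
\begin{enumerate}
\item If $\lambda>0$, then $u-u_D\in H^1(H^1_D)$, and $z:=\sym u-\Ab\sigma$ satisfies $\dot z=\partial I_\lambda(\sigma)$.
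\item If $\lambda=0$, then for almost all $t$ we have $\sigma\in\KK$ and
$(e,\tau-\sigma)+(w,\dv\tau+\ell)\ge0$ for all $\tau\in\Sigma\cap\KK$.
\end{enumerate}
A $0$-solution is also called a \emph{weak solution}.
\end{definition}

For $\ell=0$ these are the weak solutions of \cite[Definition~3.4]{MW2}. The rigorous form of \eqref{P} is to minimize $J$ over $u_D\in\DD$ and all weak solutions for $(u_D,0)$. Two weak solutions with the same data have the same stress, as one sees by testing each inequality with the other stress.

For $\lambda>0$ we have $\dot z=\sym w-e$, $\sigma=\pi\sigma+\lambda\dot z$ and $(\dot z,\pi\sigma-\tau)\ge0$ for $\tau\in\KK$. Hence, for every $\lambda\ge0$,
\begin{equation}\label{flow}
(e,\tau-\sigma)+(w,\dv\tau+\ell)\ge\lambda\|\dot z\|_2^2\qquad\forall\,\tau\in\Sigma\cap\KK,
\end{equation}
where the right-hand side is read as zero if $\lambda=0$.

\begin{lemma}[Solvability for $\lambda>0$]\label{solv}
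Let $\lambda>0$, $\kappa\ge0$, $u_D\in\DD$, $\ell_0\in\LL$, and $y\in H^1(Y)$ with $y(0)=u_0$. There is exactly one $\lambda$-solution whose load is $\ell_0+\kappa\RR(y-u)$. For fixed $\lambda,\kappa,y$, the map $(u_D,\ell_0)\mapsto u$ is Lipschitz from $C(H^1)\times C(X)$ to $C(H^1)$.
\end{lemma}

\begin{proof}
At a fixed time, the elastic problem
\begin{equation}\label{elastic}
(\Cb(\sym u-z),\sym\varphi)+\kappa(u-y,\varphi)_Y=(\ell_0,\varphi)\quad\forall\,\varphi\in H^1_D,\qquad u-u_D\in H^1_D,
\end{equation}
determines $u$ and $\sigma$ as bounded linear functions of $(z,y,u_D,\ell_0)\in L^2\times Y\times H^1\times X$, by Korn's inequality. For $z(0)=\sym u_0-\Ab\sigma_0$ it returns $(u_0,\sigma_0)$ at $t=0$. The flow rule is thus an ordinary differential equation for $z$ in $L^2$ with a globally Lipschitz right-hand side.
\end{proof}

\begin{lemma}[A priori estimates]\label{apriori}
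Let $\lambda\ge0$, $\|u_D\|_\DD\le M$ and $\|\ell\|_\LL\le c_0$. Every $\lambda$-solution satisfies
\begin{equation}\label{ap}
\|\sigma\|_{H^1(L^2)}+\|\dot u\|_\VV\le C,\qquad
\|w\|_\BD+\lambda\|\dot z\|_2^2\le C\|e\|_2\quad\text{a.e.\ in }(0,T).
\end{equation}
Moreover, for all $t$,
\begin{equation}\label{rate}
\int_0^t(e,\dot\sigma)\le\int_0^t(\dot\ell,w),\qquad\text{with equality if }\lambda=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $A:=\sup\{-(w,\dv\zeta):\zeta\in\Sigma,\ \|\zeta\|_\infty\le1\}$. Then $\|\sym w\|_{\mathfrak M(\Omega)}\le A$, and $\|w\|_{n'}\le C_KA$ by \eqref{HB}. Testing \eqref{flow} with $\varrho\zeta$ gives
\[
\varrho A+\lambda\|\dot z\|_2^2\le C(1+\|\sigma\|_2)\|e\|_2+\|\ell\|_n\|w\|_{n'}.
\]
So $A$ is finite, and the last term is at most $\varrho A/2$. Consequently
\begin{equation}\label{ap1}
\|w\|_\BD+\lambda\|\dot z\|_2^2\le C(1+\|\sigma\|_2)\|e\|_2.
\end{equation}
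For $\lambda>0$, \eqref{rate} follows from $(\dot\ell,w)-(e,\dot\sigma)=(\dot\sigma,\dot z)=\frac d{dt}I_\lambda(\sigma)$ and $I_\lambda(\sigma_0)=0$. For $\lambda=0$, test \eqref{flow} with $\sigma(t\pm s)$, divide by $s$ and let $s\searrow0$. Now \eqref{rate}, \eqref{ap1} and Young's inequality yield
\[
\int_0^t\|\dot\sigma\|_2^2\le C+C\int_0^t\|\dot\ell\|_X^2\,(1+\|\sigma\|_2^2).
\]
Gronwall's lemma bounds $\sigma$ in $H^1(L^2)$, and \eqref{ap1} gives the rest.
\end{proof}

\begin{remark}[Stopping the load]\label{stop}
For $\lambda>0$, the solution on $[0,t]$ depends only on the load on $[0,t]$. We may therefore freeze the load after time $t$. Thus all estimates proved for $\|\ell\|_\LL\le c_0$ hold on $[0,t]$ as soon as $\|\dot\ell\|_{L^2(0,t;X)}\le c_0$.
\end{remark}

The passage to the limit is Suquet's argument \cite{Suq}, see also \cite{MW1,MW2}.

\begin{lemma}[Vanishing viscosity]\label{limit}
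Let $\lambda_i\searrow0$, $u_{D,i}\weak u_D$ in $\DD$ and $\ell_i\weak\ell$ in $\LL$, with $\|\ell_i\|_\LL\le c_0$. The corresponding $\lambda_i$-solutions are bounded in $\UU\times H^1(L^2)$. Each of their weak accumulation points is a weak solution for $(u_D,\ell)$. In particular, weak solutions exist whenever $\|\ell\|_\LL\le c_0$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{ap}. Let $(u_i,\sigma_i)\weak(u,\sigma)$. The equilibrium and initial conditions pass to the limit. So does the yield condition, since $\|\sigma_i-\pi\sigma_i\|^2_{L^2(L^2)}\le C\lambda_i$.

Integrate \eqref{flow} in time for a test function $\tau\in L^2(L^2)$ with values in $\KK$ and $\dv\tau\in L^2(L^n)$. Three terms are nonlinear. The term $-\int_0^T(\Ab\dot\sigma_i,\sigma_i)$ equals $\frac12(\Ab\sigma_0,\sigma_0)-\frac12(\Ab\sigma_i(T),\sigma_i(T))$ and is weakly upper semicontinuous. The term $\int_0^T(\sym\dot u_{D,i},\sigma_i)$ converges after an integration by parts in time, because $u_{D,i}\to u_D$ in $C(H^1)$. The term $\int_0^T(w_i,\ell_i)$ converges because $\ell_i\to\ell$ in $C(L^n)$. Hence the integrated inequality holds for $(u,\sigma)$.

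To localize it, take $\tau=\tau_0$ on a measurable set of times and $\tau=\sigma$ elsewhere. Let $\tau_0$ run through a countable subset of $\Sigma\cap\KK$ that is dense for the norm $\|\tau\|_2+\|\dv\tau\|_n$.
\end{proof}

\section{Comparison of Weak and Regularized Solutions}\label{s:comp}

A regularized stress violates the yield condition, so it cannot be inserted in the weak flow rule. We will mollify and rescale it. The mollification error is controlled by the following bound on the pressure.

\begin{lemma}[Pressure]\label{press}
In the situation of Lemma~\ref{apriori}, for almost all $t$ there is a splitting $\sigma=\sigma^\flat+q$ with
\[
\sigma^\flat\in\KK,\qquad\|\sigma^\flat\|_m\le C_m\quad(m<\infty),\qquad\|q\|_2\le C\lambda\|\dot z\|_2.
\]
In particular, $q=0$ if $\lambda=0$.
\end{lemma}

\begin{proof}
Let $p:=\frac1n\tr\sigma$, and let bars denote means over $\Omega$. For $g\in L^2$ and $\varphi:=\mathfrak B(g-\bar g)$, the equilibrium condition gives
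\begin{equation}\label{bog}
(p-\bar p,g)=(\ell,\varphi)-((\pi\sigma)^D,\nabla\varphi)-\lambda(\dot z,\nabla\varphi).
\end{equation}
The last term defines a functional $g\mapsto(p_2,g)$ with $\|p_2\|_2\le C\lambda\|\dot z\|_2$. The other two terms are bounded by $C_m\|g\|_{m'}$, and $|\bar p|\le C$. Hence $\|p-p_2\|_m\le C_m$. Put $\sigma^\flat:=\pi\sigma-p_2I$ and $q:=\lambda\dot z+p_2I$.
\end{proof}

Let $\delta:=1/2$ if $S=\emptyset$. Otherwise let $\delta\in(0,\frac1{2n}]$ be the exponent of Lemma~\ref{decay}, which depends only on $\Omega$, $\Gamma_D$ and $K$. For the rest of the paper we fix
\begin{equation}\label{gamma}
0<\gamma<\gamma_*:=\frac{\delta}{n+(n+1)\delta}.
\end{equation}
Note that $\gamma_*=1/(3n+1)$ if $S=\emptyset$.

\begin{theorem}[Comparison estimate]\label{comp}
Let $\|u_D\|_\DD\le M$ and $\|\ell\|_\LL,\|\ell_\lambda\|_\LL\le c_0$. Let $(u,\sigma)$ be any weak solution for $(u_D,\ell)$, and let $(u_\lambda,\sigma_\lambda)$ be the $\lambda$-solution for $(u_D,\ell_\lambda)$. There is $\lambda_0>0$, independent of these functions, such that for $0<\lambda\le\lambda_0$ and $t\in[0,T]$
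\begin{equation}\label{compest}
c\,\|\sigma_\lambda(t)-\sigma(t)\|_2^2\le\int_0^t(\ell_\lambda-\ell,\dot u_\lambda-\dot u)\,ds+C\lambda^\gamma.
\end{equation}
\end{theorem}

\begin{proof}
Put $b:=1+\|e\|_2+\|e_\lambda\|_2+\|\dot u_D\|_{H^2}$. By Lemma~\ref{apriori},
\[
\int_0^Tb^2\le C,\qquad\|w\|_\BD+\|w_\lambda\|_\BD+\|\dot z_\lambda\|_1\le Cb.
\]
We use the length scales $r:=\lambda^{\gamma_*/\delta}$ and $h:=r^{1+\delta}$, so that $h/r=\lambda h^{-n}=r^\delta$. Choose $m>n$ so large that $\epsilon:=n/m$ satisfies $r^{\delta-2\epsilon}\le\lambda^\gamma$ for all $\lambda\le1$. Then
\begin{equation}\label{small}
h^{1-\epsilon}r^{-1},\quad hr^{-1-\epsilon},\quad h^{1/2},\quad r^{1/2-\epsilon},\quad\lambda h^{-n}r^{-2\epsilon}\quad\text{are all}\ \le\lambda^\gamma.
\end{equation}
We take $\lambda_0$ so small that $r$ and $h/r$ are small in terms of the geometry.

\emph{Step 1. Mollification.}
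Choose smooth $\chi_D:\R^n\to[0,1]$ that vanishes within distance $r$ of $\Gamma_D$ and equals $1$ beyond distance $2r$. Choose $\chi_N$ in the same way for $\Gamma_N$. We may assume that their derivatives of order $j\le2$ are bounded by $Cr^{-j}$. Enumerate as $(\phi_j,a_j)$ the pairs
\[
(\phi_0,a_0):=(\chi_D\chi_N,0),\qquad\big((1-\chi_D)\chi_N\vartheta_i,\ h\xi_i\big),\qquad\big(\chi_D(1-\chi_N)\vartheta_i,\ -h\xi_i\big).
\]
Then $\sum_j\phi_j=1-\phi_S$, where $\phi_S:=(1-\chi_D)(1-\chi_N)$. By (G3), $\phi_S$ is supported in $\{d\le Cr\}$ and vanishes if $S=\emptyset$. All $\nabla\phi_j$ are supported within distance $2r$ of $\Gamma$.

Let $\omega\ge0$ be an even mollifier supported in $B(0,1)$ and positive on $\overline B(0,\frac12)$, and let $\omega_h:=h^{-n}\omega(\cdot/h)$. Define
\[
W_j\tau:=(\omega_h*\tau)(\cdot+a_j),\qquad W\tau:=\sum_j\phi_jW_j\tau.
\]
Let $f\in\BD$, and let $F$ be $\phi_jf$ or $f\otimes\nabla\phi_j$. For $|a|\le Ch$, Lemma~\ref{transl} gives
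\[
\|F(\cdot+a)-F\|_{L^{m'}(\R^n)}\le Cr^{-1}h^{1-\epsilon}\|f\|_\BD+Chr^{-2}\|f\|_{L^{m'}(\Omega_{3r})}\le C\lambda^\gamma\|f\|_\BD.
\]
Therefore
\begin{equation}\label{commut}
|(F,W_j\tau-\tau)|\le C\lambda^\gamma\|f\|_\BD\|\tau\|_m\qquad\text{for }\tau\in L^m.
\end{equation}

\emph{Step 2. Testing the weak flow rule.}
The zero extension of $\sigma_\lambda$ satisfies $-\dv\sigma_\lambda=\ell_\lambda$ in the sense of distributions on $\R^n\setminus\Gamma_D$. For $x\in\overline\Omega\cap\supp\phi_j$, the ball $\overline B(x+a_j,h)$ misses $\Gamma_D$. This follows from \eqref{shift} for pairs of the second type, and from $\dist(x,\Gamma_D)\ge r$ for the others. Moreover, $W\sigma_\lambda=0$ on $\Gamma_N$. Indeed, $\chi_N=0$ there, and the terms of the third type vanish by \eqref{shift}. Hence the smooth field $W\sigma_\lambda$ belongs to $\Sigma$, with
\[
\dv W\sigma_\lambda=-W\ell_\lambda+\sum_j(W_j\sigma_\lambda)\nabla\phi_j.
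\]
We have $(W\sigma_\lambda)^D=W(\pi\sigma_\lambda)^D+\lambda W\dot z_\lambda$. The first summand takes values in $K$, because $K$ is convex and contains $0$. The second is bounded by $C\lambda h^{-n}\|\dot z_\lambda\|_1\le\varrho\beta$, where $\beta:=C\lambda^\gamma b$. Thus $W\sigma_\lambda/(1+\beta)\in\KK$. We insert this field in the weak flow rule and multiply by $1+\beta$. Since $|(e,\sigma)|+|(w,\ell)|\le Cb$, we obtain
\begin{equation}\label{t1}
(e,\sigma-W\sigma_\lambda)\le(w,\ell-\ell_\lambda)+(w,\ell_\lambda-W\ell_\lambda)+\sum_j(w\otimes\nabla\phi_j,W_j\sigma_\lambda)+C\lambda^\gamma b^2.
\end{equation}
By \eqref{commut} and Lemma~\ref{transl}, the second term on the right is
\[
(\phi_Sw,\ell_\lambda)+\sum_j(\phi_jw,\ell_\lambda-W_j\ell_\lambda)\le C\lambda^\gamma b.
\]
In the third term we split $\sigma_\lambda=\sigma^\flat+q$ as in Lemma~\ref{press}. By \eqref{commut},
\[
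\sum_j(w\otimes\nabla\phi_j,W_j\sigma^\flat)\le-(w\otimes\nabla\phi_S,\sigma^\flat)+C\lambda^\gamma b.
\]
If $S\ne\emptyset$, Lemma~\ref{decay} gives $\|w\|_{L^1(\{d\le Cr\})}\le Cr^{1+\delta}b=Chb$. Interpolation with $\|w\|_{n'}\le Cb$ yields
\[
|(w\otimes\nabla\phi_S,\sigma^\flat)|\le Cr^{-1}\|w\|_{L^{m'}(\{d\le Cr\})}\le Cr^{-1}h^{1-\epsilon}b\le C\lambda^\gamma b.
\]
For the remainder $q$ we use $\|W_jq\|_\infty\le Ch^{-n/2}\|q\|_2$ and $\|w\|_{L^1(\Omega_{3r})}\le Cr^{1-\epsilon}b$. This gives
\[
\sum_j|(w\otimes\nabla\phi_j,W_jq)|\le Cr^{-\epsilon}h^{-n/2}\,b\,\lambda\|\dot z_\lambda\|_2\le\frac\lambda2\|\dot z_\lambda\|_2^2+C\lambda^\gamma b^2.
\]
Altogether,
\begin{equation}\label{t2}
(e,\sigma-W\sigma_\lambda)\le(w,\ell-\ell_\lambda)+\frac\lambda2\|\dot z_\lambda\|_2^2+C\lambda^\gamma b^2.
\end{equation}

\emph{Step 3. Testing the regularized flow rule.}
The field $\tilde\sigma:=(1-\phi_0)\sigma+\phi_0W_0\sigma$ lies in $\Sigma\cap\KK$, and
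\[
\dv\tilde\sigma=-\ell-\phi_0(W_0\ell-\ell)+(W_0\sigma-\sigma)\nabla\phi_0.
\]
Here we used $\|\sigma\|_m\le C$, from Lemma~\ref{press}. Now \eqref{flow} and \eqref{commut} give
\begin{equation}\label{t3}
\lambda\|\dot z_\lambda\|_2^2+(e_\lambda,\sigma_\lambda-\tilde\sigma)\le(w_\lambda,\ell_\lambda-\ell)+C\lambda^\gamma b.
\end{equation}

\emph{Step 4. Doubling of variables.}
In $\Omega$, the differences $W\sigma_\lambda-W_0\sigma_\lambda$ and $\tilde\sigma-W_0\sigma$ depend only on the stresses in $\Omega_{3r}$. By Lemma~\ref{press} and $|\Omega_{3r}|\le Cr$, their $L^2$-norms are at most
\[
C\|\sigma_\lambda\|_{L^2(\Omega_{3r})}+C\|\sigma\|_{L^2(\Omega_{3r})}\le C\big(r^{1/2-1/m}+\lambda\|\dot z_\lambda\|_2\big).
\]
We add \eqref{t2} and \eqref{t3}. Young's inequality and the remaining term $\frac\lambda2\|\dot z_\lambda\|_2^2$ on the left lead to
\begin{equation}\label{t4}
(e,\sigma-W_0\sigma_\lambda)+(e_\lambda,\sigma_\lambda-W_0\sigma)\le(\ell_\lambda-\ell,\dot u_\lambda-\dot u)+C\lambda^\gamma b^2.
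\end{equation}
The operator $W_0$ is symmetric and commutes with $\Ab$. So the left-hand side equals
\[
\dot Q-\big(\sym\dot u_D-W_0\sym\dot u_D,\ \sigma+\sigma_\lambda\big),
\qquad Q:=\tfrac12(\Ab\sigma,\sigma)+\tfrac12(\Ab\sigma_\lambda,\sigma_\lambda)-(\Ab\sigma,W_0\sigma_\lambda).
\]
Expanding the square shows that
\[
Q=\frac12\int\omega_h(a)D(a)^2\,da,\qquad D(a):=\big\|\Ab^{1/2}\big(\sigma_\lambda(\cdot+a)-\sigma\big)\big\|_{L^2(\R^n)}.
\]
For $F\in H^1(\Omega)$ and $|a|\le h$, the zero extension satisfies $\|F(\cdot+a)-F\|_{L^2(\R^n)}\le Ch^{1/2}\|F\|_{H^1}$, since $\|F\|_{L^2(\Omega_{2h})}^2\le Ch\|F\|_{H^1}^2$. Hence the term with $\dot u_D$ is bounded by $Ch^{1/2}b$, and $Q|_{t=0}\le Ch\|\sigma_0\|_{H^1}^2$.

Finally, apply the triangle inequality to the chain $\sigma_\lambda$, $\sigma(\cdot-a)$, $\sigma_\lambda(\cdot+a)$, $\sigma$. It gives $D(0)\le2D(a)+D(2a)$. Squaring and averaging over $|a|<h/4$, we get $Q\ge c\|\sigma_\lambda-\sigma\|_2^2$. Integration of \eqref{t4} in time now proves \eqref{compest}.
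\end{proof}

\section{Yosida Regularization and Reverse Approximation}\label{s:rev}

The first consequence of Theorem~\ref{comp} is symmetric. Each solution of one of the two systems is close to a solution of the other, at the price of a small change in the load.

\begin{proposition}[Approximation in both directions]\label{shadow}
Let $\lambda>0$ be small and $\{\lambda_1,\lambda_2\}=\{0,\lambda\}$. Let $(u_1,\sigma_1)$ be a $\lambda_1$-solution for $(u_D,\ell_1)$, where $\|u_D\|_\DD\le M$ and $\|\ell_1\|_\LL\le c_0/2$. Then there are a load $\ell_2$ and a $\lambda_2$-solution $(u_2,\sigma_2)$ for $(u_D,\ell_2)$ such that
\[
\|\ell_1-\ell_2\|_\LL+\|u_1-u_2\|_{C(Y)}+\|\sigma_1-\sigma_2\|_{C(L^2)}\le C\lambda^{\gamma/3}.
\]
\end{proposition}

\begin{proof}
Put $\kappa:=\lambda^{\gamma/3}$. For any $\lambda'>0$, Lemma~\ref{solv} provides a $\lambda'$-solution with load $\ell=\ell_1+\kappa\RR(u_1-u)$. Let $t_*\le T$ be maximal with $\|\dot\ell\|_{L^2(0,t_*;X)}\le c_0$. By Lemma~\ref{apriori} and Remark~\ref{stop},
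\[
\|\dot\ell-\dot\ell_1\|_{L^2(0,t_*;X)}=\kappa\|\dot u_1-\dot u\|_{L^2(0,t_*;Y)}\le C\kappa<c_0/2
\]
for small $\lambda$, uniformly in $\lambda'$. Hence $t_*=T$.

If $\lambda_2=\lambda$, take $\lambda'=\lambda$. If $\lambda_2=0$, let $\lambda'\searrow0$ and use Lemma~\ref{limit}. In both cases we obtain a $\lambda_2$-solution with load $\ell_2=\ell_1+\kappa\RR(u_1-u_2)$, where $\|\ell_2-\ell_1\|_\LL\le C\kappa$. Since
\[
\int_0^t(\ell_2-\ell_1,\dot u_2-\dot u_1)=-\frac\kappa2\|u_1(t)-u_2(t)\|_Y^2,
\]
Theorem~\ref{comp} gives $c\|\sigma_1-\sigma_2\|_2^2+\frac\kappa2\|u_1-u_2\|_Y^2\le C\kappa^3$ at every time.
\end{proof}

Estimates in $Y$ carry over to $L^1$. For $f\in\BD$ and $0<s\le1$, Lemma~\ref{transl} with $m=2n$ gives $\|f-\omega_s*f\|_1\le Cs^{1/2}\|f\|_\BD$. By duality, $\|\omega_s*f\|_2\le Cs^{-k}\|f\|_Y$. Choosing $s$ optimally, we find
\begin{equation}\label{interp}
\|f\|_1\le C\|f\|_Y^{1/(2k+1)}\qquad\text{on bounded subsets of }\BD.
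\end{equation}

The load in Proposition~\ref{shadow} is built from the solution that is to be approximated. We now let the objective generate it instead. Choose $\kappa=\kappa(\lambda)>0$ with
\begin{equation}\label{couple}
\kappa\to0\ \text{ as }\lambda\searrow0,\qquad\kappa^3\ge\lambda^\gamma\ \text{ for small }\lambda.
\end{equation}
Admissible choices include $\kappa=\lambda^{\gamma/3}$ and, in every geometry, $\kappa=1/|\log\lambda|$. The \emph{regularized state equation} for $(u,\sigma,y)$, with $y\in\UU$, is
\begin{subequations}\label{reg}
\begin{gather}
(u,\sigma)\text{ is a $\lambda$-solution for $u_D$ and }\ell:=\kappa\RR(y-u),\label{rega}\\
\int_E(u-y-\kappa^2\dot y,\ f-\dot y)_Y\le\kappa\int_E\big(\psi(t,f)-\psi(t,\dot y)\big)\label{regb}
\end{gather}
\end{subequations}
for all $f\in\VV$ and all measurable $E\subset(0,T)$. Inequality \eqref{regb} is the meaning of the inclusion in \eqref{idea}.

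\begin{lemma}[Control-to-state map]\label{wellposed}
For all $\lambda,\kappa>0$ and $u_D\in\DD$, system \eqref{reg} has exactly one solution. Its restriction to $[0,t]$ depends only on the control and the targets on $[0,t]$. The map $u_D\mapsto(u,\sigma,y)$ is Lipschitz from $C(H^1)$ to $C(H^1)\times C(L^2)\times H^1(Y)$, with a constant depending on $\lambda$ and $\kappa$.
\end{lemma}

\begin{proof}
For $g\in L^2(Y)$, let $Pg\in\VV$ minimize
\[
f\mapsto\int_0^T\frac{\kappa^2}2\|f\|_Y^2+\kappa\,\psi(t,f)-(g,f)_Y\,dt.
\]
A minimizer exists by \eqref{growth} and lower semicontinuity, and it is unique by strict convexity. It is characterized by \eqref{regb} with $E=(0,T)$ and with $(g,Pg)$ in place of $(u-y,\dot y)$. Test functions that equal $Pg$ outside $E$ give the inequality for every $E$. Thus \eqref{regb} is equivalent to $\dot y=P(u-y)$.

Adding the inequalities for $g_1$ and $g_2$ and varying $E$, we obtain
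\[
\|Pg_1(t)-Pg_2(t)\|_Y\le\kappa^{-2}\|g_1(t)-g_2(t)\|_Y\qquad\text{for almost all }t.
\]
The same argument shows that $Pg|_E$ depends only on $g,\mu,v$ on $E$. Now eliminate $u$ and $\sigma$ by \eqref{elastic} with $\ell_0=0$. There remains the initial value problem
\[
\dot z=\partial I_\lambda(\sigma),\qquad\dot y=P(u-y)
\]
for $(z,y)$ in $L^2\times Y$. Its right-hand side lies in $L^2(L^2\times Y)$ and is Lipschitz pointwise in time. The contraction principle and Gronwall's lemma give the assertions. Finally, $y\in\UU$ because $P$ maps into $\VV$.
\end{proof}

The next result shows that \eqref{reg} does as well as the best weak solution, up to $C\kappa$ and uniformly in the control. Hence the recovery sequence can be taken constant in the control variable.

\begin{proposition}[Selection by the objective]\label{select}
Assume \eqref{couple}, and let $\lambda$ be small depending on $M$. Let $(u,\sigma,y)$ solve \eqref{reg} with $\|u_D\|_\DD\le M$. Then every weak solution $(\hat u,\hat\sigma)$ for $(u_D,0)$ satisfies
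\begin{equation}\label{sel}
\Psi(y)\le\Psi(\hat u)+C\kappa,\qquad
\|\ell\|_\LL+\|\sigma-\hat\sigma\|_{C(L^2)}+\|y-u\|_{C(Y)}^2\le C\kappa.
\end{equation}
\end{proposition}

\begin{proof}
Let $t_*\le T$ be maximal with $\|\dot\ell\|_{L^2(0,t_*;X)}\le c_0$, and let $t\le t_*$. By the definition of $\ell$,
\[
\int_0^t(\ell,\dot u-\dot{\hat u})=-\frac\kappa2\|y(t)-u(t)\|_Y^2+\kappa\int_0^t(u-y,\dot{\hat u}-\dot y)_Y.
\]
We use \eqref{regb} with $f=\dot{\hat u}$ and $E=(0,t)$, together with $(\dot y,\dot{\hat u}-\dot y)_Y\le\frac14\|\dot{\hat u}\|_Y^2$ and \eqref{ap}. This shows that the last integral is at most $C\kappa^2+\kappa(\Psi_t(\hat u)-\Psi_t(y))$. Theorem~\ref{comp}, Remark~\ref{stop} and \eqref{couple} therefore give
\begin{equation}\label{sel1}
c\|\sigma(t)-\hat\sigma(t)\|_2^2+\frac\kappa2\|y(t)-u(t)\|_Y^2+\kappa^2\Psi_t(y)\le\kappa^2\Psi_t(\hat u)+C\kappa^3.
\end{equation}
By \eqref{ap} and \eqref{growth}, we have $\Psi(\hat u)\le C$. So \eqref{sel1} and \eqref{growth} bound $\dot y$ in $L^2(0,t_*;Y)$. By Lemma~\ref{apriori}, $\dot u$ is bounded there as well. Hence $\|\dot\ell\|_{L^2(0,t_*;X)}\le C\kappa<c_0$ for small $\lambda$, which forces $t_*=T$. The remaining bounds in \eqref{sel} follow from \eqref{sel1}.
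\end{proof}

\section{Convergence of Minimizers}\label{s:min}

The regularized control problem has the same control variable as \eqref{P}, and it has neither penalty terms nor state constraints:
\begin{equation}\tag{P$_\lambda$}\label{Pl}
\min_{u_D\in\DD}\ J(y,u_D)=\Psi(y)+\frac\alpha2\|u_D\|_\DD^2,\qquad\text{where $(u,\sigma,y)$ solves \eqref{reg}.}
\end{equation}
The objective is evaluated at $y$ because $u$ attains the Dirichlet data. Slip along $\Gamma_D$ appears in $u$ as a boundary layer, which \eqref{track} would count, although \eqref{P} does not count the slip itself. The field $y$ has no boundary condition.

\begin{theorem}[Approximation of global minimizers]\label{main}
Let $\Psi$ be given by \eqref{track} and assume \eqref{couple}. Then \eqref{P} and \eqref{Pl} have global minimizers. Let $\bar u_{D,\lambda}$ be any global minimizer of \eqref{Pl}, with state $(\bar u_\lambda,\bar\sigma_\lambda,\bar y_\lambda)$ and load $\bar\ell_\lambda$. For small $\lambda$ the following holds.
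\begin{enumerate}
\item[(i)] \emph{Optimal value.} We have $\min\eqref{Pl}\le\min\eqref{P}+C\kappa$.
\item[(ii)] \emph{Infeasibility.} If $\hat\sigma_\lambda$ is the perfectly plastic stress for $(\bar u_{D,\lambda},0)$, then
\[
\|\bar\ell_\lambda\|_\LL+\|\bar\sigma_\lambda-\hat\sigma_\lambda\|_{C(L^2)}+\|\bar y_\lambda-\bar u_\lambda\|^2_{C(Y)}\le C\kappa.
\]
Moreover, there is a weak solution $(u',\sigma')$ for $\bar u_{D,\lambda}$ and some load $\ell'$ with
\[
\|\ell'\|_\LL+\|\bar u_\lambda-u'\|_{C(Y)}\le C\kappa.
\]
\item[(iii)] \emph{Convergence.} As $\lambda\searrow0$, we have $\min\eqref{Pl}\to\min\eqref{P}$. The triples $(\bar u_\lambda,\bar\sigma_\lambda,\bar u_{D,\lambda})$ are bounded in $\UU\times H^1(L^2)\times\DD$. Every weak accumulation point $(\bar u,\bar\sigma,\bar u_D)$ is a global minimizer of \eqref{P}. Along the corresponding sequence,
\begin{gather*}
\bar u_{D,\lambda}\to\bar u_D\ \text{ in }H^1(H^2),\qquad\bar\sigma_\lambda\to\bar\sigma\ \text{ in }H^1(L^2),\\
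\bar u_\lambda,\ \bar y_\lambda\to\bar u\ \text{ in }C(L^1)\text{ and weakly in }\UU,\qquad\Psi(\bar y_\lambda)\to\Psi(\bar u).
\end{gather*}
\end{enumerate}
If $\Gamma_D\cap\overline{\Gamma_N}=\emptyset$, all of this holds for $\kappa=\lambda^\theta$ with any $0<\theta<1/(9n+3)$.
\end{theorem}

\begin{proof}
\emph{Step 1. Existence for \eqref{Pl}.}
A minimizing sequence is bounded in $\DD$. So a subsequence converges weakly in $\DD$ and strongly in $C(H^1)$. By Lemma~\ref{wellposed}, the associated fields $y$ converge in $H^1(Y)$ to the state of the limit control. They are bounded in $\UU$ by \eqref{growth}, and hence they converge weakly in $\UU$. Lower semicontinuity shows that the limit control is optimal.

\emph{Step 2. Error estimates.}
The constant pair $(u_0,\sigma_0)$ is a weak solution for the constant control $u_0$. Define $M$ by
\begin{equation}\label{M}
\frac\alpha2M^2=J(u_0,u_0)+1.
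\end{equation}
Every feasible point of \eqref{P} with $J\le J(u_0,u_0)$ has $\|u_D\|_\DD\le M$. We use its control in \eqref{Pl} and apply Proposition~\ref{select}. Taking the infimum gives
\begin{equation}\label{upper}
J(\bar y_\lambda,\bar u_{D,\lambda})\le\inf\eqref{P}+C\kappa.
\end{equation}
In particular, $\|\bar u_{D,\lambda}\|_\DD\le M$ for small $\lambda$. Proposition~\ref{select} thus applies to $\bar u_{D,\lambda}$ and gives the first estimate in (ii). The second follows from Proposition~\ref{shadow} with $\lambda_1=\lambda$, since $\lambda^{\gamma/3}\le\kappa$.

\emph{Step 3. Feasibility and optimality of accumulation points.}
The states are bounded by Lemma~\ref{apriori}. Consider a sequence that converges weakly to $(\bar u,\bar\sigma,\bar u_D)$. Since $\bar\ell_\lambda\to0$ in $\LL$, Lemma~\ref{limit} shows that this point is feasible for \eqref{P}. The fields $\bar y_\lambda$ are bounded in $\UU$, and $\bar y_\lambda-\bar u_\lambda\to0$ in $C(Y)$. So $\bar y_\lambda\weak\bar u$ in $\UU$. By lower semicontinuity and \eqref{upper},
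\[
\inf\eqref{P}\le J(\bar u,\bar u_D)\le\liminf J(\bar y_\lambda,\bar u_{D,\lambda})\le\limsup J(\bar y_\lambda,\bar u_{D,\lambda})\le\inf\eqref{P}.
\]
Hence $(\bar u,\bar\sigma,\bar u_D)$ minimizes \eqref{P}, and (i) follows from \eqref{upper}. Every sequence $\lambda\searrow0$ has such a subsequence, so the optimal values converge.

\emph{Step 4. Strong convergence.}
Both summands of $J$ are lower semicontinuous and their sum converges. Therefore each of them converges. This gives $\Psi(\bar y_\lambda)\to\Psi(\bar u)$ and $\bar u_{D,\lambda}\to\bar u_D$ in the Hilbert space $H^1(H^2)$. Using \eqref{rate} for $\lambda>0$ and then for $\lambda=0$, we find
\[
\int_0^T(\Ab\dot{\bar\sigma}_\lambda,\dot{\bar\sigma}_\lambda)\le\int_0^T(\sym\dot{\bar u}_{D,\lambda},\dot{\bar\sigma}_\lambda)+C\|\bar\ell_\lambda\|_\LL
\ \longrightarrow\ \int_0^T(\sym\dot{\bar u}_D,\dot{\bar\sigma})=\int_0^T(\Ab\dot{\bar\sigma},\dot{\bar\sigma}).
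\]
So the stresses converge strongly in $H^1(L^2)$. Convergence of the displacements in $C(L^1)$ follows from weak convergence in $\UU$. For the last assertion, take $\gamma=3\theta$ in \eqref{gamma}.
\end{proof}

The objective \eqref{track} is local in time, which is why \eqref{reg} is causal. For objectives such as $\|u(T)-u_d\|_1^2$ we use a feedback that sees the whole time interval. It also covers objectives that do not bound the displacement in $\UU$, a case left open in \cite[Remark~6.5(ii)]{MW2}.

Let $\Psi:\UU\to[0,\infty)$ be convex and sequentially weakly lower semicontinuous. Define $M$ by \eqref{M}. Let $N$ be the bound for $\|\dot u\|_\VV$ from Lemma~\ref{apriori}, which depends only on the data, and put $\BB:=\{y\in\UU:\|\dot y\|_\VV\le N\}$. Define $G:H^1(Y)\to\LL$ by $\frac d{dt}Gf=\RR(f(T)-f(t))$. Integration by parts gives
\[
(Gf,\ell)_\LL=\int_0^T(\dot f,\ell)\qquad\text{for }f\in H^1(L^1),\ \ell\in\LL.
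\]
We replace \eqref{reg} by
\begin{equation}\label{reg2}
\begin{gathered}
(u,\sigma)\text{ is a $\lambda$-solution for $u_D$ and }\ell:=\kappa\,G(y-u),\\
y\text{ attains }\ \Psi^\kappa(u):=\min_{y'\in\BB}\Big(\Psi(y')+\frac1{2\kappa}\|G(y'-u)\|_\LL^2\Big).
\end{gathered}
\end{equation}

\begin{theorem}[Convex objectives]\label{convex}
Let $\Psi$ be as above and assume \eqref{couple}. System \eqref{reg2} has a unique solution for every $u_D\in\DD$. The problem of minimizing $\Psi^\kappa(u)+\frac\alpha2\|u_D\|_\DD^2$ over $u_D\in\DD$ has global minimizers, and so does \eqref{P}. Statements (i) and (iii) of Theorem~\ref{main}, and the second estimate in (ii), hold for this regularized problem.

Suppose in addition that $\Psi$ is Lipschitz on $\BB$ for the norm of $C(L^1)$. Let $V_\lambda$ be the regularized optimal value. Let $V(s)$ be the infimum of $J$ over all controls and weak solutions with loads $\|\ell\|_\LL\le s$. Then, for small $\lambda$,
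\begin{equation}\label{two}
V(C\kappa)-C\kappa^{1/(8k+4)}\le V_\lambda\le V(0)+C\kappa.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Solvability.}
The map $G$ is injective on $\UU$, and $\BB$ is convex and sequentially weakly compact. Set $\Theta(Gy):=\Psi(y)$ for $y\in\BB$, and $\Theta:=\infty$ elsewhere. Then $\Theta$ is proper, convex and lower semicontinuous on $\LL$.

Let $A\ell:=Gu$, where $(u,\sigma)$ is the $\lambda$-solution for $(u_D,\ell)$. By Lemma~\ref{solv}, $A$ is Lipschitz on $\LL$. It is monotone, because $\partial I_\lambda$ is monotone and so
\[
(A\ell_1-A\ell_2,\ell_1-\ell_2)_\LL=\int_0^T\big(\Ab(\dot\sigma_1-\dot\sigma_2)+\dot z_1-\dot z_2,\ \sigma_1-\sigma_2\big)\ge0.
\]
System \eqref{reg2} states that $Gy=A\ell+\ell/\kappa$ and $-\ell/\kappa^2\in\partial\Theta(Gy)$. Equivalently,
\[
0\in\ell/\kappa+A\ell-(\partial\Theta)^{-1}(-\ell/\kappa^2).
\]
The sum of a Lipschitz monotone operator and a maximal monotone operator is maximal monotone \cite[Lemme~2.4]{Bre}. By Minty's theorem there is a unique solution $\ell$.

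For two controls, monotonicity gives $\|\ell_1-\ell_2\|_\LL\le\kappa\|A_1\ell_1-A_2\ell_1\|_\LL$. By Lemma~\ref{solv}, $\ell$ and $Gu$ therefore depend continuously on $u_D\in C(H^1)$. So does $\Psi^\kappa(u)$, being the Moreau envelope of $\Theta$ evaluated at $Gu$. The direct method now yields regularized minimizers.

\emph{Step 2. Selection.}
Let $\|u_D\|_\DD\le M$. By the monotonicity of $A$ and Lemma~\ref{apriori},
\[
\kappa^{-1}\|\ell\|_\LL^2=(\ell,Gy-A\ell)_\LL\le(\ell,Gy-A0)_\LL\le C\|\ell\|_\LL.
\]
Thus $\|\ell\|_\LL\le C\kappa\le c_0$ for small $\lambda$. The displacement $\hat u$ of any weak solution for $(u_D,0)$ lies in $\BB$. Theorem~\ref{comp} at $t=T$ and the inclusion $-\ell/\kappa^2\in\partial\Theta(Gy)$ give
\[
-C\kappa^3\le(\ell,G(u-y))_\LL+(\ell,G(y-\hat u))_\LL\le-\kappa^{-1}\|\ell\|_\LL^2+\kappa^2\big(\Psi(\hat u)-\Psi(y)\big).
\]
Hence
\[
\Psi^\kappa(u)=\Psi(y)+\tfrac12\kappa^{-3}\|\ell\|_\LL^2\le\Psi(\hat u)+C\kappa.
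\]
As in Step~2 of the previous proof, this implies $V_\lambda\le V(0)+C\kappa$ and $\|\bar u_{D,\lambda}\|_\DD\le M$. Proposition~\ref{shadow} then provides $u'$ and $\ell'$ as in (ii).

\emph{Step 3. Convergence.}
Put $f:=\bar y_\lambda-\bar u_\lambda$ and $F(t):=f(T)-f(t)$. Since $V_\lambda\le C$, we have $\|F\|_{L^2(Y)}^2=\|Gf\|_\LL^2\le C\kappa$. Moreover, $F(T)=0$ and $\dot F$ is bounded in $L^2(Y)$. Therefore
\[
\|F\|_{C(Y)}^2\le2\|F\|_{L^2(Y)}\|\dot F\|_{L^2(Y)}\le C\kappa^{1/2}.
\]
As $f=F(0)-F$, we obtain $\|\bar y_\lambda-\bar u_\lambda\|_{C(Y)}\le C\kappa^{1/4}$. We also have $J(\bar y_\lambda,\bar u_{D,\lambda})\le V_\lambda$. Steps~3 and~4 of the previous proof now apply unchanged.

Finally, $u'\in\BB$, and \eqref{interp} gives $\|\bar y_\lambda-u'\|_{C(L^1)}\le C\kappa^{1/(8k+4)}$. If $\Psi$ is Lipschitz, then
\[
V(C\kappa)\le J(u',\bar u_{D,\lambda})\le V_\lambda+C\kappa^{1/(8k+4)},
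\]
which completes \eqref{two}.
\end{proof}

\begin{remark}[Scope of the results]
\begin{enumerate}
\item[(i)] We do not claim that the exponents are sharp. If $S\ne\emptyset$, the exponent $\delta$ depends on the constant in a Hardy inequality and is not explicit.
\item[(ii)] We prove no rate for the distance to the minimizers of \eqref{P}, and the estimate in Theorem~\ref{main}(i) is one-sided. For the objectives covered by \eqref{two}, the missing bound is reduced to the sensitivity of \eqref{P} itself to small body forces.
\item[(iii)] Our regularized problems differ from those of \cite{MW2}, and so do the modes of convergence. Under its additional hypotheses, \cite[Theorem~6.3]{MW2} asserts convergence of the velocities in $L^2(L^1)$ and of the stresses in $L^2(C(\overline\Omega))$. We claim neither. We obtain instead strong convergence of the stresses in $H^1(L^2)$ and of the loads in $H^1(H^k)$.
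\end{enumerate}
\end{remark}

\appendix
\section{Auxiliary results}

\begin{lemma}[Translations and boundary layers]\label{transl}
Let $n<m<\infty$ and $f\in\BD$. For $a\in\R^n$ and $s>0$,
\[
\|f(\cdot+a)-f\|_{L^{m'}(\R^n)}\le C|a|^{1-n/m}\|f\|_\BD,\qquad\|f\|_{L^{m'}(\Omega_s)}\le Cs^{1-n/m}\|f\|_\BD.
\]
\end{lemma}

\begin{proof}
The zero extension of $f$ lies in $\BD(\R^n)$ and satisfies $\Delta f=2\dv\sym f-\nabla\tr\sym f$ in the sense of distributions. Hence $f=\mathcal G*\sym f$, where the kernel $\mathcal G$ consists of first derivatives of the Newtonian potential. It is homogeneous of degree $1-n$ and smooth away from $0$. Since $1<m'<n'$, the norm $\|\mathcal G(\cdot+a)-\mathcal G\|_{L^{m'}(\R^n)}$ is finite. By scaling it is at most $C|a|^{1-n/m}$. Young's convolution inequality gives the first estimate.

For small $s$, \eqref{shift} shows that each $x\in\Omega_s$ satisfies $x-s\xi_i\notin\Omega$ for some $i$. Thus $|f|\le\sum_i|f-f(\cdot-s\xi_i)|$ on $\Omega_s$, and the second estimate follows. For the other values of $s$ it is just the embedding of $\BD$.
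\end{proof}

\begin{lemma}[Decay at the interface]\label{decay}
Let $S\ne\emptyset$. There is $\delta\in(0,\frac1{2n}]$, depending only on $\Omega$, $\Gamma_D$ and $K$, such that every weak solution with $\|u_D\|_\DD\le M$ and $\|\ell\|_\LL\le c_0$ satisfies
\[
\int_\Omega|w|\,d^{-1-\delta}\,dx\le C\|e\|_2\qquad\text{a.e.\ in }(0,T).
\]
\end{lemma}

\begin{proof}
Fix a time and put $g:=1+|\sigma|$ and $p:=\frac1n\tr\sigma$. Until $\delta$ has been chosen, the constants depend only on $\Omega$, $\Gamma_D$, $K$ and the exponent $m$.

\emph{Step 1. A Morrey bound.} We claim that
\begin{equation}\label{morrey}
\int_{\Omega\cap B(x_0,s)}g^m\,dx\le C_ms^n\qquad\text{for }x_0\in S,\ s>0,\ 2\le m<\infty.
\end{equation}
Let $s$ be small. Choose coordinates with $x_0=0$ in which $\Omega$ lies above the graph of an $L$-Lipschitz function $\mathfrak a$. The set
\[
D_s:=\{x:|x'|<s,\ \mathfrak a(x')<x_n<4(L+1)s\}\subset\Omega
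\]
contains $\Omega\cap B(x_0,s)$. It is star-shaped with respect to the ball of radius $s/2$ about $(0,(4L+3)s)$. We use identity \eqref{bog} on $D_s$, with $\lambda=0$. Since $\sigma^D$ and $\ell$ are bounded, it gives $\|p-p_s\|_{L^m(D_s)}\le Cs^{n/m}$, where $p_s$ is the mean of $p$ over $D_s$.

To bound $p_s$, take the ball $B(x_1,cs)$ from (G2). Let $\varphi$ be the $n$-th unit vector times a cutoff function for this ball, equal to $1$ on $B(x_1,cs/2)$ and with gradient at most $C/s$. Then $\varphi\in H^1_D$, and Gauss' theorem gives $|\int_\Omega\dv\varphi|\ge cs^{n-1}$. The equilibrium condition reads
\[
p_s\int_\Omega\dv\varphi=(\ell,\varphi)-(\sigma^D,\nabla\varphi)-(p-p_s,\dv\varphi).
\]
The right-hand side is bounded by $Cs^{n-1}$. So $|p_s|\le C$, and \eqref{morrey} holds for small $s$. Combining this for one fixed radius with the bound $\|p-\bar p\|_m\le C$ from \eqref{bog}, we get $\|g\|_m\le C$. This covers all larger $s$.

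\emph{Step 2. A Hardy inequality.} We claim that
\begin{equation}\label{hardy}
\int_\Omega\frac{g\,|f|}{d}\,dx\le C\|f\|_\BD\qquad\forall\,f\in\BD.
\end{equation}
Every $f\in\BD$ is the $L^1$-limit of smooth fields whose $\BD$-norms converge to that of $f$ \cite[Chap.~II, Theorem~3.2]{Tem}. By Fatou's lemma we may thus assume that $f$ is smooth.

Each $x\in\Omega$ is the vertex of a cone of fixed aperture and height $H$ whose points $\tilde x$ lie in $\Omega$ and satisfy $\dist(\tilde x,\Gamma)\ge c|x-\tilde x|$. For a unit direction $\xi$ of this cone, we have $\frac d{ds}f(x+s\xi)\cdot\xi=\sym f(x+s\xi)\,\xi\cdot\xi$. Integrating the derivative of $(1-s/H)f(x+s\xi)\cdot\xi$ gives
\[
|f(x)\cdot\xi|\le C\int_0^H(|\sym f|+|f|)(x+s\xi)\,ds.
\]
We average over $\xi$ and obtain
\[
|f(x)|\le C\int_{\{\tilde x\in\Omega\,:\,|x-\tilde x|\le Cd(\tilde x)\}}\frac{(|\sym f|+|f|)(\tilde x)}{|x-\tilde x|^{n-1}}\,d\tilde x.
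\]
By Fubini's theorem it remains to show, for $\tilde x\in\Omega$ and $s:=d(\tilde x)$, that
\[
\int_{\Omega\cap B(\tilde x,Cs)}g(x)\,d(x)^{-1}\,|x-\tilde x|^{1-n}\,dx\le C.
\]
The domain of integration lies in a ball of radius $Cs$ centered on $S$. Where $|x-\tilde x|<s/2$, we have $d\ge s/2$. There H\"older's inequality and \eqref{morrey} with $m=2n$ give the bound $Cs^{-1}s^{1/2}s^{1/2}$. On the rest of the domain, \eqref{morrey} with $m=3$ and (G1) give the bound $Cs^{1-n}s^{n/3}s^{2n/3-1}$. Both bounds equal $C$.

\emph{Step 3. Absorption.}
For $s>0$, the weight $\eta:=\min\{1,(s/d)^\delta\}$ is Lipschitz, with $|\nabla\eta|\le\delta\eta/d$. Let $\zeta\in C_c^\infty(\Omega)$ be a stress field with $|\zeta|\le1$. Then $\tau:=(1-\eta)\sigma+\varrho\eta\zeta$ belongs to $\Sigma\cap\KK$, because $\sigma\in L^n$ and
\[
\dv\tau+\ell=\eta\ell+(\varrho\zeta-\sigma)\nabla\eta+\varrho\eta\dv\zeta.
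\]
We insert $\tau$ in the weak flow rule and take the supremum over $\zeta$. This yields
\[
\varrho\,\|\sym(\eta w)\|_{\mathfrak M(\Omega)}\le C\int_\Omega\eta\,(g|e|+|w|)+C\delta Z,\qquad Z:=\int_\Omega\frac{g\,\eta|w|}{d}.
\]
By \eqref{hardy} with $f=\eta w$, the quantity $Z$ is finite and
\[
Z\le C\int_\Omega\eta\,(g|e|+|w|)+C\delta Z.
\]
Fix $\delta\le\frac1{2n}$ with $C\delta\le\frac12$ and absorb the last term. Then divide by $s^\delta$ and let $s\searrow0$. By monotone convergence,
\[
\int_\Omega|w|\,d^{-1-\delta}\le C\int_\Omega d^{-\delta}(g|e|+|w|)\le C\|d^{-\delta}\|_{2n}\big(\|g\|_4\|e\|_2+\|w\|_{n'}\big).
\]
The norm of $d^{-\delta}$ is finite by (G1), and \eqref{ap} concludes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Att} H.~Attouch, \emph{Viscosity solutions of minimization problems}, SIAM J. Optim., 6 (1996), pp.~769--806.
\bibitem{AOT} A.~Azouani, E.~Olson, and E.~S.~Titi, \emph{Continuous data assimilation using general interpolant observables}, J. Nonlinear Sci., 24 (2014), pp.~277--304.
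\bibitem{Bab} J.-F.~Babadjian, \emph{Traces of functions of bounded deformation}, Indiana Univ. Math. J., 64 (2015), pp.~1271--1290.
\bibitem{BH} M.~Bergounioux and M.~Haddou, \emph{A regularization method for ill-posed bilevel optimization problems}, RAIRO Oper. Res., 40 (2006), pp.~19--35.
\bibitem{Bre} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{DDM} G.~Dal Maso, A.~DeSimone, and M.~G.~Mora, \emph{Quasistatic evolution problems for linearly elastic--perfectly plastic materials}, Arch. Ration. Mech. Anal., 180 (2006), pp.~237--291.
\bibitem{EG} A.~Ern and J.-L.~Guermond, \emph{Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes}, Comput. Methods Appl. Math., 16 (2016), pp.~51--75.
\bibitem{Gal} G.~P.~Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
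\bibitem{Gro} K.~Gr\"oger, \emph{A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations}, Math. Ann., 283 (1989), pp.~679--687.
\bibitem{HK} R.~Hardt and D.~Kinderlehrer, \emph{Elastic plastic deformation}, Appl. Math. Optim., 10 (1983), pp.~203--246.
\bibitem{KT} R.~Kohn and R.~Temam, \emph{Dual spaces of stresses and strains, with applications to Hencky plasticity}, Appl. Math. Optim., 10 (1983), pp.~1--35.
\bibitem{Kuz} N.~N.~Kuznetsov, \emph{Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation}, USSR Comput. Math. Math. Phys., 16 (1976), pp.~105--119.
\bibitem{MW1} C.~Meyer and S.~Walther, \emph{Optimal control of perfect plasticity. Part I: Stress tracking}, arXiv:2001.02969, 2020.
\bibitem{MW2} C.~Meyer and S.~Walther, \emph{Optimal control of perfect plasticity. Part II: Displacement tracking}, arXiv:2003.09619, 2020.
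\bibitem{MR} A.~Mielke and F.~Rindler, \emph{Reverse approximation of energetic solutions to rate-independent processes}, NoDEA Nonlinear Differential Equations Appl., 16 (2009), pp.~17--40.
\bibitem{Mol} D.~A.~Molodtsov, \emph{The solution of a class of non-antagonistic games}, USSR Comput. Math. Math. Phys., 16 (1976), pp.~67--72.
\bibitem{Mor} M.~G.~Mora, \emph{Relaxation of the Hencky model in perfect plasticity}, J. Math. Pures Appl., 106 (2016), pp.~725--743.
\bibitem{Suq} P.-M.~Suquet, \emph{Sur les \'equations de la plasticit\'e: existence et r\'egularit\'e des solutions}, J. M\'ecanique, 20 (1981), pp.~3--39.
\bibitem{Tem} R.~Temam, \emph{Mathematical Problems in Plasticity}, Gauthier-Villars, 1985.
\bibitem{Wal} S.~Walther, \emph{Optimal Control of Plasticity Systems}, dissertation, TU Dortmund, 2021.
\bibitem{Wid} K.-O.~Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math., 5 (1971), pp.~299--308.
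\end{thebibliography}

\end{document}
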